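# The Number of Coordinate Descent Sweeps in Sparse Inverse Covariance Estimation by Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QUIC algorithm of Hsieh, Sustik, Dhillon and Ravikumar computes the $\ell_1$-regularized Gaussian maximum likelihood estimator of a $p\times p$ precision matrix by Newton's method. Its quadratic convergence is proved for exact Newton directions, while its speed comes from approximating each direction by a few $O(p^3)$ sweeps of coordinate descent. We determine how many sweeps it needs in the worst case, for standardized data and a penalty of constant size. We construct an input whose solution is a star graph and on which the exact method reaches constant accuracy in $O(\log p)$ iterations. With sweeps, the same accuracy costs $\tilde\Omega(p^2)$ sweeps and $\tilde\Omega(p^5)$ operations, for every update order and every inner stopping rule. A simple order attains this bound on all inputs. For every fixed order we prove larger tight bounds: $\Theta(p^4\log(1/\epsilon))$ sweeps when each iteration makes a constant number of them, and $\Theta(p^{8/3})$ sweeps to gain a constant factor near the optimum under QUIC's adaptive stopping rule.

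## 1 Introduction

The graph of a Gaussian Markov random field on $p$ variables is commonly estimated by minimizing the negative log-likelihood plus an $\ell_1$ penalty on the precision matrix. This problem has about $p^2/2$ unknowns, so a standard factorization of its Hessian takes order $p^6$ operations.

Hsieh et al. (2013) made second-order methods practical for it. Their algorithm, QUIC, uses the Kronecker form of the Hessian to update one coordinate of the Newton direction in $O(p)$ operations, and thus to sweep over all coordinates in $O(p^3)$. They prove quadratic convergence when the directions are exact. In their experiments they stop after a fixed number of sweeps, or after about $t/3$ sweeps in iteration $t$. This leaves a question open: *can any order of the updates, together with any inner stopping rule, give Newton-like convergence at the price of a few sweeps per iteration?*

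If the penalty may tend to zero, the problem can be made arbitrarily ill conditioned. We therefore keep to the usual setting, where the input is a correlation matrix and the penalty has constant size. We also start the algorithm at the identity.

We show that the answer is no, and we find the true cost. The worst-case numbers of sweeps are as follows.

| Order | Sweeps in iteration $t$ | Goal | Total sweeps | Theorems |
|---|---|---|---|---|
| best possible | best possible | objective gap $1/2$ | $\tilde\Theta(p^2)$ | 1, 3 |
| any fixed order | $1+\lfloor t/3\rfloor$ | divide the gap by 8 near a nondegenerate optimum | $\Theta(p^{8/3})$ | 2, 4 |
| any fixed order | constant | gap $\epsilon\le p^{-C}$ | $\Theta(p^4\log(1/\epsilon))$ | 2, 3 |

The first lower bound covers random and data-dependent orders. Its solution has only $3p-2$ nonzeros, yet the free set stays nearly dense. In all three lower bounds the sweeps cost $\tilde\Omega(p^3)$ operations each, so the operation counts have exponents $5$, $17/3$ and $7$.

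Both constructions use a feature of QUIC: from a diagonal matrix, the first direction is exact whatever the order. We tune the penalty to $p$ so that this step lands at a point from which sweeps make little progress. The bounds are asymptotic, and we have not optimized the constants. They concern inner solvers that visit every free entry once per sweep, and are not lower bounds for the estimation problem itself.

Section 2 sets up the problem and reviews earlier work. Section 3 describes the algorithm. Section 4 proves the lower bounds, and Section 5 proves the matching convergence rates.

**Notation.** $J=\mathbf 1\mathbf 1^T$ is the all-ones matrix of the appropriate size, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. For $X\succ0$ we put $\|E\|_X^2=\operatorname{tr}(X^{-1}EX^{-1}E)$. An *entry* is an unordered pair $e=ij$, possibly with $i=j$, and $B_e=\frac12(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$. We identify a symmetric matrix $E=\sum_e x_eB_e$ with the vector $\mathbf x$, so that $\|E\|_1=\sum_e|x_e|$. Positive constants $c,C$ depend only on the line search parameter $\sigma$ and on a lower bound for the penalty $\lambda$. A tilde hides powers of $\log p$.

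## 2 Background and Related Work

Let $p\ge2$, let $S\succeq0$ have unit diagonal, and let $0<\lambda\le1$. The estimator (Banerjee et al., 2008; Friedman et al., 2008) is the minimizer $X^*$ of
$$f(X)=-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1,$$
where $f=+\infty$ unless $X\succ0$. It is characterized by
$$W^*:=(X^*)^{-1}=S+\lambda Z,\qquad \|Z\|_\infty\le1,\qquad \operatorname{tr}(ZX^*)=\|X^*\|_1. \tag{1}$$
In particular $W^*_{ii}=1+\lambda$. Taking the trace against $X^*$ gives the known bound $\|X^*\|_1\le p/\lambda$.

Let $\theta_1,\dots,\theta_p$ be the eigenvalues of $W^*X$, and let $\phi(\theta)=\theta-1-\log\theta$. By (1), the objective gap is
$$\Delta(X):=f(X)-f(X^*)=\sum_i\phi(\theta_i)+\lambda\big(\|X\|_1-\operatorname{tr}(ZX)\big). \tag{2}$$
The last term is nonnegative. We call $X$ *aligned* when it vanishes.

Several papers give upper bounds for methods of this kind. Lee et al. (2014) prove local superlinear convergence when the subproblems are solved with increasing accuracy. Tran-Dinh et al. (2015) bound the number of exact proximal Newton steps using self-concordance, and our Lemma 3 is a routine estimate of that type. Scheinberg and Tang (2016) and Lee and Wright (2019a) obtain global rates with truncated inner solvers, in terms of bounds on the Hessian. We know of no earlier lower bound on the total work of QUIC.

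The closest lower bound is due to Sun and Ye (2021). They show that cyclic coordinate descent on an $n$-variable quadratic can be order $n^2$ times slower than randomized coordinate descent. Reshuffling removes this loss on their example (Lee and Wright, 2019b), and on all quadratics according to a recent preprint (arXiv:2612.09654). Our first lower bound has a different cause and survives reshuffling.

Our second construction borrows Sun and Ye's idea of a Hessian with a large constant part. Their matrix is invariant under all permutations of the coordinates, so all orders are equivalent. Our Kronecker Hessian has far fewer symmetries, and treating every order needs a new argument. The outer line search also changes the exponent.

For the upper bounds we follow Nutini et al. (2015) in measuring strong convexity in the $\ell_1$ norm.

## 3 Quadratic Approximation with Truncated Sweeps

At an iterate $X$ with $W=X^{-1}$, QUIC uses the model
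$$q(D)=\operatorname{tr}((S-W)D)+\tfrac12\|D\|_X^2+\lambda\|X+D\|_1-\lambda\|X\|_1 .$$
In coordinates, the Hessian of its smooth part is
$$Q_{ij,kl}=\tfrac12(W_{ik}W_{jl}+W_{il}W_{jk}). \tag{3}$$

> **Algorithm 1 (QUIC).** Fix $0<\sigma<1/2$. Unless stated otherwise, $X_0=I$. For $t=0,1,\dots$:
>
> 1. Compute $W_t=X_t^{-1}$. Entry $ij$ is *free* if $(X_t)_{ij}\ne0$ or $|S_{ij}-(W_t)_{ij}|>\lambda$. Let $m_t$ be the number of free entries.
> 2. Starting from $D=0$, make $k_t\ge1$ *sweeps* and call the result $D_t$. A sweep visits each free entry $e$ once and minimizes $q$ exactly along $B_e$.
> 3. Put $\delta_t=q(D_t)-\frac12\|D_t\|_{X_t}^2$. Take the largest $\alpha_t\in\{1,\frac12,\frac14,\dots\}$ with $f(X_t+\alpha_tD_t)\le f(X_t)+\sigma\alpha_t\delta_t$, and set $X_{t+1}=X_t+\alpha_tD_t$.

A coordinate update costs $\Theta(p)$ operations. The numbers $k_t$ and the order of each sweep are arbitrary unless specified. A *fixed order* is one ordering of all entries, chosen before $S$ and used in every sweep. The *adaptive rule* is $k_t=1+\lfloor t/3\rfloor$, a rounded form of the rule in Section 5.1 of Hsieh et al.

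We write $\Delta_t=\Delta(X_t)$ and $E_t=X_t-X^*$. By strong convexity along a coordinate,
$$\text{an update }D\leftarrow D+\mu B_e\text{ lowers }q\text{ by at least }\tfrac12Q_{ee}\mu^2. \tag{4}$$
Hence $\delta_t\le q(D_t)\le0$, and $\Delta_t$ is nonincreasing. The gap controls the iterates as follows.

**Lemma 1.** *Let $\bar\theta=2\Delta(X)+2$. Then $X\preceq\bar\theta X^*$ and $\|X-X^*\|_{X^*}^2\le2\bar\theta\Delta(X)$.*

*Proof.* Since $\phi(\theta)\ge\theta/2-1$, equation (2) gives $\theta_i\le\bar\theta$ for all $i$. Then
$$\phi(\theta_i)=\int_1^{\theta_i}\frac{s-1}{s}\,ds\ge\frac{(\theta_i-1)^2}{2\bar\theta},$$
and $\sum_i(\theta_i-1)^2=\|X-X^*\|_{X^*}^2$. ∎

### 3.1 The Newton Direction

**Lemma 2.** *Let $X\succ0$ be aligned, and put $\hat D=X-XW^*X$. Then*
$$q(D)\ge\hat q(D):=\tfrac12\|D-\hat D\|_X^2-\tfrac12\|\hat D\|_X^2,$$
*with equality when $X+D$ is aligned. If $X+\hat D$ is aligned, then $\hat D$ minimizes $q$ and has $\delta=-\sum_i(1-\theta_i)^2$.*

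*Proof.* We have $\|X+D\|_1-\|X\|_1\ge\operatorname{tr}(ZD)$, with equality when $X+D$ is aligned. By (1), this gives $q(D)\ge\operatorname{tr}((W^*-W)D)+\frac12\|D\|_X^2=\hat q(D)$. Finally, $\|\hat D\|_X^2=\operatorname{tr}((I-W^*X)^2)$. ∎

In both of our examples, $Z=2I-J$ and all entries of $W^*$ are positive. A matrix is then aligned when its diagonal is nonnegative and its other entries are nonpositive. At $X_0=I$ all entries are free and $q$ is separable, so one sweep minimizes it. Since $2I-W^*$ is aligned, Lemma 2 gives, for every order and every $k_0$,
$$D_0=I-W^*,\qquad \delta_0=-\|I-W^*\|_F^2. \tag{5}$$

### 3.2 The Step Size

**Lemma 3.** *Let $r=\|D_t\|_{X_t}$. Then $\alpha_t\ge\min\{\frac18,\frac1{4r}\}$ and $\Delta_t-\Delta_{t+1}\ge\frac\sigma8\min\{|q(D_t)|,1\}$.*

*Proof.* We have $|\delta_t|=|q(D_t)|+r^2/2$. Also $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. For $\alpha\le\min\{\frac14,\frac1{2r}\}$, this inequality and convexity of the penalty give
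$$f(X_t+\alpha D_t)-f(X_t)\le\alpha\delta_t+\alpha^2r^2\le\alpha(1-2\alpha)\delta_t\le\sigma\alpha\delta_t .$$
This proves the bound on $\alpha_t$. The decrease is at least $\sigma\alpha_t|\delta_t|$, which is at least $\sigma|q(D_t)|/8$ if $r\le2$ and at least $\sigma r/8$ otherwise. ∎

### 3.3 Sweeps near the Optimum

Let $\mathcal F$ be the support of $X^*$. Let $\rho$ be the minimum of $1$, the numbers $|X^*_{ij}|$ on $\mathcal F$, and the numbers $\lambda-|S_{ij}-W^*_{ij}|$ off $\mathcal F$. We call $X^*$ *nondegenerate* if $\rho>0$. The symbol $O^*(\cdot)$ hides a fixed power of $p/\rho$. Since $\|W^*\|_2\le2p$ and $\|X^*\|_2\le p/\lambda$, the choice of norm inside it does not matter.

Fix an order. Let $Q$ be the matrix (3) at $W^*$, restricted to $\mathcal F$, and let $L$ be its lower triangle, including the diagonal. The Gauss–Seidel matrix is
$$T=I-L^{-1}Q .$$
It is nonexpansive in $\|\cdot\|_{X^*}$, because a sweep cannot increase $\mathbf x^TQ\mathbf x$.

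**Lemma 4.** *Let $X$ be supported on $\mathcal F$, and let $\Delta(X)\le\eta^2$ with $0<\eta\le(\rho/p)^C$. Put $E=X-X^*$. Then the free set at $X$ is $\mathcal F$, the gap is $\Delta(X)=(\frac12+O^*(\eta))\|E\|_{X^*}^2$, and $k$ sweeps produce*
$$D=-(I-T^k)E+k\,O^*(\eta^2).$$

*Proof.* By Lemma 1, $E$ and $W-W^*$ are $O^*(\eta)$. So $X$ has the signs of $X^*$, and the free set is $\mathcal F$. The formula for the gap follows by expanding (2).

In Lemma 2 we now have $\hat D=-E-EW^*E$. Every inner iterate satisfies $\hat q(D)\le q(D)\le0$, and hence $\|D\|_X\le2\|\hat D\|_X=O^*(\eta)$. Thus $X+D$ also has the signs of $X^*$. It follows that $q=\hat q$ on $\mathcal F$ near every inner iterate, so the sweeps are Gauss–Seidel sweeps for $\hat q$.

The minimizer of $\hat q$ on $\mathcal F$ is the projection of $\hat D$, which is $D^\circ=-E+O^*(\eta^2)$. Therefore $D=(I-T_X^k)D^\circ$, where $T_X$ is the Gauss–Seidel matrix at $X$. The inequality $L+L^T\succeq Q$ gives $L^{-1}=O^*(1)$, so $T_X-T=O^*(\eta)$. Both matrices are nonexpansive, in norms that agree within a factor of two. Telescoping gives $T_X^k-T^k=k\,O^*(\eta)$. ∎

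## 4 Lower Bounds

Throughout this section, $p$ is sufficiently large.

### 4.1 Arbitrary Orders: A Star Graph

Choose $\lambda\in[\frac1{20},\frac18]$ so that $h=2+\lambda p$ is a power of two. This is possible for every $p\ge80$. Call variable $0$ the *hub* and variables $1,\dots,p-1$ the *leaves*. Put $b=\sqrt{\lambda(1+\lambda)}$, and for distinct leaves $i,j$ set
$$S_{0i}=b+\lambda,\qquad S_{ij}=2\lambda. \tag{6}$$
The Schur complement of $S_{00}=1$ is $(1-2\lambda)I+(2\lambda-(b+\lambda)^2)J$. Since $(b+\lambda)^2\le2\lambda$ for $\lambda\le\frac18$, we have $S\succ0$.

When $p+16$ is a power of two we may take $\lambda=\frac18$. Then $S_{0i}=\frac12$ and $S_{ij}=\frac14$, so $S$ is the population correlation matrix of a Gaussian star graph.

With $Z=2I-J$, condition (1) holds for
$$W^*=\begin{pmatrix}1+\lambda&b\mathbf 1^T\\ b\mathbf 1&I+\lambda J\end{pmatrix},\qquad X^*=\begin{pmatrix}M&-\gamma\mathbf 1^T\\-\gamma\mathbf 1&I\end{pmatrix},$$
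where
$$\gamma=\sqrt{\frac{\lambda}{1+\lambda}},\qquad M=\frac1{1+\lambda}+(p-1)\gamma^2\ge\frac{p-1}{21}.$$
The matrix $W^*$ has eigenvalue $1$ with multiplicity $p-2$. Its other eigenvalues satisfy $w_++w_-=h$ and $w_+w_-=1+\lambda$, so $w_-<1$ and $w_+>h-1$.

The lower bound rests on three properties.

- **P1.** The first iteration leaves a gap of only $\log p$, while the hub's diagonal entry is still below $1$.
- **P2.** Once the gap is small, moving a diagonal entry a long distance takes a number of sweeps quadratic in that distance.
- **P3.** Until the hub's diagonal entry reaches $M/4$, the iterates are nearly dense.

**Proposition 1 (Property P1).** *We have $X_1=I+(I-W^*)/h$. Moreover $(X_1)_{00}<1$ and $\Delta_1<\log h$.*

*Proof.* We use (5). For $\alpha\ge2/h$, the matrix $I+\alpha D_0$ has the negative eigenvalue $1-\alpha(w_+-1)$, so the step is rejected.

For $\alpha=1/h$ the trial point $X$ is aligned. All eigenvalues of $W^*X$ equal $1$, except for
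$$\theta_\pm=\frac{w_\pm(1+w_\mp)}h=\frac{w_\pm+1+\lambda}h .$$
These satisfy $\theta_+\in[1,1+\frac2h]$ and $\theta_-\in[\frac1h,\frac3h]$. By (2), $\Delta(X)\le\log h-1+5/h<\log h$.

Also $\Delta_0=\phi(w_+)+\phi(w_-)>h-3$ and $|\delta_0|\le h^2$. The decrease therefore exceeds $h/2>\sigma|\delta_0|/h$, and the step is accepted. ∎

**Proposition 2 (Property P2).** *For $s<t$,*
$$\big((X_t)_{00}-(X_s)_{00}\big)^2\le\frac2\sigma(2\Delta_s+2)^2\,\Delta_s\sum_{r=s}^{t-1}k_r .$$

*Proof.* Let $\bar\theta=2\Delta_s+2$ and $r\ge s$. Lemma 1 gives $W_r\succeq W^*/\bar\theta$, so $(W_r)_{00}\ge1/\bar\theta$. Let $\mu_1,\dots,\mu_{k_r}$ be the updates of entry $00$ in iteration $r$. By (4), $\sum_j\mu_j^2\le2\bar\theta^2|\delta_r|$. Using $\alpha_r\le1$ and the line search condition,
$$|(X_{r+1}-X_r)_{00}|\le\alpha_r\bar\theta\sqrt{2k_r|\delta_r|}\le\bar\theta\sqrt{2k_r(\Delta_r-\Delta_{r+1})/\sigma}.$$
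Sum over $r$ and apply Cauchy–Schwarz. ∎

**Proposition 3 (Property P3).** *If $t\ge1$ and $(X_t)_{00}\le M/4$, then $m_t\ge cp^2/\log^2p$.*

*Proof.* By Proposition 1 and Lemma 1,
$$X_t\preceq(2\log p)X^*,\qquad \|E_t\|_{X^*}^2\le4\log^2p.$$
Let $\mathbf u=(0,1,\dots,1)^T$ and $\mathbf v=\mathbf u+\mathbf e_0/\gamma$. Then $\mathbf v^TX^*\mathbf v=1/\lambda\le20$, and $M/\gamma^2\le p+19$. The triangle inequality gives
$$\sqrt{\mathbf u^TX_t\mathbf u}\le\sqrt{\mathbf v^TX_t\mathbf v}+\frac{\sqrt{(X_t)_{00}}}\gamma\le\sqrt{40\log p}+\frac{\sqrt{p+19}}2\le\sqrt{\frac{p-1}2}.$$
Since $\mathbf u^TX^*\mathbf u=p-1$, the entries of the leaf block $E'$ of $E_t$ sum to at most $-(p-1)/2$.

The leaf columns of $(X^*)^{1/2}$ are orthonormal, because the leaf block of $X^*$ is $I$. Thus $E'$ is a compression of $(W^*)^{1/2}E_t(W^*)^{1/2}$, and $\|E'\|_F^2\le4\log^2p$. By Cauchy–Schwarz, $E'$ has at least $(p-1)^2/(16\log^2p)$ nonzeros. Those off the diagonal are nonzeros of $X_t$, and so are free. ∎

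**Theorem 1.** *Run Algorithm 1 on (6), with any sweep orders and any numbers $k_t$. Before reaching an iterate with*
$$\Delta_t\le\tfrac12\qquad\text{or}\qquad\|X_t-X^*\|_F\le\tfrac12\|X^*\|_F,$$
*it makes at least $cp^2/\log^3p$ sweeps and $cp^4/\log^5p$ coordinate updates. These cost $\Omega(p^5/\log^5p)$ operations.*

*Proof.* Let $\tau$ be the first index with $(X_\tau)_{00}>M/4$. For $t<\tau$, the matrix $W^*X_t$ has an eigenvalue at most $(X_t)_{00}/M\le\frac14$, so $\Delta_t\ge\phi(\frac14)>\frac12$. Also $\|E_t\|_F\ge\frac34M>\frac12\|X^*\|_F$, because $\|X^*\|_F^2=M^2+O(p)$. So neither goal is met before $\tau$.

Propositions 1 and 2 give
$$\sum_{t=1}^{\tau-1}k_t\ge\frac{\sigma(M/4-1)^2}{8\log^3p}.$$
By Proposition 3, each of these sweeps visits at least $cp^2/\log^2p$ entries. ∎

Under the adaptive rule, Theorem 1 forces $\tilde\Omega(p)$ Newton iterations.

The zeros of $X^*$ in this example are degenerate, but this is inessential. Lowering the leaf-to-leaf entries of $S$ by a small enough amount leaves $X^*$ unchanged and makes it nondegenerate. The first step varies continuously and the inequalities deciding it are strict, so Theorem 1 still holds.

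We next show that the inner solver is responsible for the delay.

**Proposition 4.** *With exact Newton directions, QUIC reaches gap $\epsilon\le1/4$ on (6) in $O(\log p+\log\log(1/\epsilon))$ iterations.*

*Proof.* Let $P_\pm$ be the spectral projectors of $W^*$ for $w_\pm$, and define
$$X(\xi_+,\xi_-)=X^*-\xi_+P_+/w_+-\xi_-P_-/w_- .$$
This matrix has $\theta_\pm=1-\xi_\pm$. Both eigenvectors are constant and nonzero on the leaves, and the one for $w_+$ is positive. So the leaf-to-leaf entries of $P_\pm$ are positive. Also $(P_-)_{0i}=-(P_+)_{0i}<0$, since $(P_++P_-)\mathbf e_0=\mathbf e_0$. The hub-to-leaf entries of $X(\xi_+,\xi_-)$ are therefore $(P_+)_{0i}(\theta_+/w_+-\theta_-/w_-)$. It follows that all off-diagonal entries are negative whenever $0\le\xi_+<1$ and $0<\xi_-\le1-1/h$.

The iterate $X_1$ also has negative off-diagonal entries, with $\xi_+\in[-\frac2h,0]$ and $\xi_-\in[1-\frac3h,1-\frac1h]$. The map $X\mapsto2X-XW^*X$, which is the Newton–Schulz iteration, squares both $\xi_\pm$. By Lemma 2 and induction, it is the full Newton step for all $t\ge1$, provided unit steps are accepted.

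By (2), the decrease under a unit step minus $|\delta|/2$ equals $\psi(\xi_+)+\psi(\xi_-)$, where $\psi(\xi)=\log(1+\xi)-\xi+\xi^2/2$. The function $\psi$ is increasing and $\psi(0)=0$. At $t=1$ the sum is at least $\psi(-\frac14)+\psi(\frac12)>0$, and afterwards both arguments are nonnegative. So unit steps are accepted, and $|\xi_\pm|\le\exp(-2^{t-1}/h)$ at iteration $t$. ∎

The logarithms in the sweep bound disappear for the warm start $X_0=X(0,\frac12)$. Here $\Delta_0=\phi(\frac12)$ and $(X_0)_{00}\le(M+1)/2$. Since $\phi(\frac12)/6<\phi(\frac34)$, dividing the gap by six requires $(X_t)_{00}\ge3M/4$. By Proposition 2 this takes $\Omega(p^2)$ sweeps.

### 4.2 Fixed Orders: Equal Correlations

Now choose $\lambda\in[\frac1{20},\frac18]$ so that $h=1+\lambda p$ is a power of two. Let $\Pi=I-J/p$ and
$$\bar S=(1-2\lambda)I+2\lambda J,\qquad \bar W=I+\lambda J,\qquad \bar X=I-\frac\lambda hJ=\Pi+\frac{I-\Pi}h .$$
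These satisfy (1) with $Z=2I-J$.

Fix any order of the $n=p(p+1)/2$ entries. In this subsection, $Q,L,T$ are the matrices of Section 3.3 at $\bar W$. By (3), all entries of $Q$ lie in $(0,2)$, and $Q_{ee'}=\lambda^2$ when $e$ and $e'$ share no index. Also $Q\succeq I/2$, because $\bar W\succeq I$.

Split $A=Q^{-1/2}LQ^{-1/2}$ into its symmetric part $H$ and its skew part $K$. Since $L+L^T=Q+\operatorname{diag}Q$,
$$\tfrac12I\preceq H\preceq\tfrac52I. \tag{7}$$
The matrix $T$ is similar to $I-A^{-1}$, so a large eigenvalue of $A$ gives a slow mode. We first show that no order can make $K$ small.

**Lemma 5.** $\|K\|_F^2\ge cp^4$.

*Proof.* For distinct $i,j,k,l$, let $\mathbf a$ be the vector of the alternating cycle $B_{ij}-B_{jk}+B_{kl}-B_{li}$. This matrix has zero row sums, so multiplication by $\bar W$ leaves it unchanged. For $E$ with vector $\mathbf x$ we get
$$\mathbf a^TQ\mathbf x=E_{ij}-E_{jk}+E_{kl}-E_{li}.$$
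The sum of the squares over all ordered quadruples is at most $16p^2\|E\|_F^2\le16p^2\mathbf x^TQ\mathbf x$. Thus the vectors $\tilde{\mathbf a}=Q^{1/2}\mathbf a$ satisfy $\sum\tilde{\mathbf a}\tilde{\mathbf a}^T\preceq16p^2I$, and
$$\sum_{\mathbf a,\mathbf a'}(\tilde{\mathbf a}^TK\tilde{\mathbf a}')^2\le256p^4\|K\|_F^2. \tag{8}$$

Put $s(e,e')=1$ if $e$ comes after $e'$, and $s(e,e')=-1$ if it comes before. For cycles on disjoint index sets,
$$\tilde{\mathbf a}^TK\tilde{\mathbf a}'=\frac{\lambda^2}2\sum_{e,e'}a_ea'_{e'}s(e,e').$$
Color each set $\{i<j<k<l\}$ by the triple $(s(ij,kl),s(ik,jl),s(il,jk))$. By Ramsey's theorem, there is an absolute constant $R_0$ such that any $R_0$ indices contain eight whose four-element subsets all have one color. Double counting gives at least $\binom p8/\binom{R_0}8$ such sets of eight.

Take one, with color $(s_1,s_2,s_3)$, and relabel its elements $1<\dots<8$. For the cycles $1,3,5,7$ and $2,4,6,8$, the values of $s(e,e')$ are:

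| | $+24$ | $-46$ | $+68$ | $-28$ |
|---|---|---|---|---|
| $+13$ | $s_2$ | $s_1$ | $s_1$ | $s_2$ |
| $-35$ | $-s_2$ | $s_2$ | $s_1$ | $-s_3$ |
| $+57$ | $-s_1$ | $-s_2$ | $s_2$ | $-s_3$ |
| $-17$ | $s_3$ | $s_3$ | $s_2$ | $s_2$ |

The signed sum is $4s_2-2s_1$, which has absolute value at least $2$. So each such set contributes at least $\lambda^4$ to the left side of (8), and the total is at least $cp^8$. ∎

Ramsey's theorem is needed only for unusual orders. For the row-by-row and column-by-column orders, every set of eight qualifies.

**Lemma 6.** *There is a constant $0<c_1\le1$ such that $A$ has an eigenvalue $z$ with $|z|\ge4c_1p^2$ and $\frac12\le\operatorname{Re}z\le\frac52$.*

*Proof.* The bounds on the real part hold for every eigenvalue, by (7). By (7) and Lemma 5, $|\operatorname{tr}A^2|\ge\|K\|_F^2-\|H\|_F^2\ge cp^4$.

Let $\|\cdot\|_{(3/2)}$ be the $\ell_{3/2}$ norm of the singular values. Write $L=\lambda^2L_0+L_1$, where $L_0$ is the lower triangular matrix of ones. The singular values of $L_0$ are
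$$\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\le\frac{2n}j,\qquad j=1,\dots,n,$$
so $\|L_0\|_{(3/2)}=O(p^2)$. The matrix $L_1$ has at most $2pn$ nonzeros, each of size at most $2$. Hence $\|L_1\|_{(3/2)}\le n^{1/6}\|L_1\|_F=O(p^{11/6})$. It follows that $\|A\|_{(3/2)}\le2\|L\|_{(3/2)}=O(p^2)$.

Weyl's (1949) inequality says that the eigenvalues $z_j$ satisfy $\sum_j|z_j|^{3/2}\le\|A\|_{(3/2)}^{3/2}$. Therefore
$$cp^4\le\sum_j|z_j|^2\le Cp^3\max_j|z_j|^{1/2}.\qquad\blacksquare$$

The first Newton step will let us create any small error that has zero trace and zero row sums. The next lemma shows that such an error can excite the slow mode.

**Lemma 7.** *Let $\zeta=1-1/z$. There is a complex-valued linear functional $\ell$ with $|\ell(E)|\le\|E\|_{\bar X}$ and $\ell(TE)=\zeta\ell(E)$ for all $E$. There is also a real symmetric $F$ with*
$$F\mathbf 1=0,\qquad\operatorname{tr}F=0,\qquad\|F\|_F=1,\qquad|\ell(F)|^2\ge\tfrac25 .$$

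*Proof.* Take a unit eigenvector $\mathbf v$ of $A^T$ for $z$, and put $\mathbf y=Q^{-1/2}\mathbf v$. Then $L^T\mathbf y=zQ\mathbf y$, so $\ell(\mathbf x)=\mathbf y^TQ\mathbf x$ has the two stated properties.

Write $\ell(E)=\operatorname{tr}(\Gamma E)$, where $\Gamma_{ij}=(Q\mathbf y)_{ij}$. The eigenvector equation gives
$$\|\Gamma\|_\infty\le2\|\mathbf y\|_1/|z|\le2\sqrt{2n}/|z|=O(1/p).$$
Thus $\|\Gamma\|_F=O(1)$ and $|\operatorname{tr}(\Pi\Gamma)|\le\|\Pi\|_1\|\Gamma\|_\infty=O(1)$. The normalization of $\mathbf v$ gives
$$1=\|\bar X^{1/2}\Gamma\bar X^{1/2}\|_F^2\le\|\Pi\Gamma\Pi\|_F^2+\|\Gamma\|_F^2/h .$$
The projection of $\Gamma$ onto the symmetric matrices with zero trace and zero row sums is $\Pi\Gamma\Pi-\frac{\operatorname{tr}(\Pi\Gamma)}{p-1}\Pi$. By these estimates, its squared Frobenius norm is at least $1-O(1/p)$. Let $F$ be the larger of its real and imaginary parts, normalized. ∎

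**Theorem 2.** *For every fixed order and every $0<\eta\le p^{-C}$, there is a correlation matrix $S$ with $\|S-\bar S\|_\infty\le2\eta$ on which Algorithm 1 behaves as follows. All entries are always free, $\eta^2/3\le\Delta_1\le2\eta^2/3$, and*
$$\Delta_t\ge\tfrac14\pi_t\Delta_1,\qquad\text{where }\ \pi_t=\exp\Big(-\frac1{c_1^2p^4}\sum_{s=1}^{t-1}k_s^2\Big),$$
*as long as $\pi_t\ge\eta$ and $k_1,\dots,k_{t-1}\le c_1p^2$.*

*Proof.* Let $u_i=-F_{ii}/2$ and $G=F+\mathbf u\mathbf 1^T+\mathbf 1\mathbf u^T$. Then $G$ has zero diagonal and $\mathbf 1^T\mathbf u=0$. Put $S=\bar S+\eta G$, which is a correlation matrix for small $\eta$. The inverse of $W^*=\bar W+\eta G$ is
$$X^*=\bar X-\eta\Big(F+\frac{\mathbf u\mathbf 1^T+\mathbf 1\mathbf u^T}h\Big)+O^*(\eta^2).$$
Its off-diagonal entries are negative, so (1) holds with $Z=2I-J$. Moreover $\rho\ge c/p$, so $O^*$ hides only powers of $p$.

By (5), $D_0=-\lambda J-\eta G$. Steps $\alpha\ge2/h$ are not positive definite. The step $1/h$ gives the aligned matrix $X_1=\bar X-\eta G/h$, with
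$$E_1=\eta(1-1/h)F+O^*(\eta^2).$$
Since $\|F\|_{\bar X}=1$, equation (2) gives the bounds on $\Delta_1$. This step is accepted, because $\Delta_0=\phi(h)+O^*(\eta)$ and $|\delta_0|\le h^2$.

Lemma 4 now applies to every later iteration. By the last step of its proof, we may use the Gauss–Seidel matrix at $\bar W$ in place of the one at $W^*$. Hence, for $1\le s<t$,
$$\ell(E_{s+1})=\omega_s\ell(E_s)+O^*(\eta^2),\qquad \omega_s=1-\alpha_s+\alpha_s\zeta^{k_s}.$$
Lemma 6 gives $|1-\zeta|=1/|z|$ and $0\le1-|\zeta|^2\le4/|z|^2$. Therefore $|\omega_s|\le1$, and
$$|\omega_s|^2=1-\alpha_s\big(1-|\zeta|^{2k_s}\big)-\alpha_s(1-\alpha_s)\big|1-\zeta^{k_s}\big|^2\ge1-\frac{5k_s^2}{|z|^2}. \tag{9}$$
Since $k_s\le|z|/4$, and $1-x\ge e^{-2x}$ on $[0,\frac12]$, we get $\prod_{s=1}^{t-1}|\omega_s|^2\ge\pi_t$.

The condition $\pi_t\ge\eta$ forces $t\le1+p^4\log(1/\eta)$. The accumulated error $t\,O^*(\eta^2)$ is then at most $\eta^{3/2}/100\le\eta\sqrt{\pi_t}/100$. Since $|\ell(E_1)|\ge0.62\eta$,
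$$\|E_t\|_{\bar X}\ge|\ell(E_t)|\ge0.6\,\eta\sqrt{\pi_t}.$$
By Lemma 4, $\Delta_t\ge\pi_t\eta^2/6\ge\pi_t\Delta_1/4$. ∎

With $k\le c_1p^2$ sweeps per iteration, reaching the gap $\epsilon=\eta^3/13$ therefore takes $\Omega(k^{-1}p^4\log(1/\epsilon))$ sweeps. For constant $k$ this is $\Omega(p^7\log(1/\epsilon))$ operations, which exceeds the cost of factoring the full Hessian. Under the adaptive rule, reaching $\Delta_1/8$ takes $\Omega(p^{4/3})$ iterations and $\Omega(p^{8/3})$ sweeps.

## 5 Convergence Analysis

We now show that none of the three exponents can be raised. In this section $S$ is any correlation matrix and $0<\lambda\le1$.

### 5.1 Global Rates

**Lemma 8.** *Every symmetric $E$ satisfies $\|E\|_1\le(p/\lambda)\|E\|_{X^*}$. If $f(X)\le f(I)$, then $\Delta(X)\le Cp$ and $\|X-X^*\|_1^2\le Cp^2\Delta(X)$.*

*Proof.* Let $U$ be the entrywise sign of $E$. By Cauchy–Schwarz,
$$\|E\|_1=\operatorname{tr}(UE)\le\operatorname{tr}(X^*UX^*U)^{1/2}\|E\|_{X^*}\le\|X^*\|_1\|E\|_{X^*}.$$
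This proves the first claim. Next,
$$f(X)\ge\tfrac\lambda2\|X\|_1+\tfrac\lambda2\operatorname{tr}X-\log\det X\ge\tfrac\lambda2\|X\|_1+p\big(1+\log\tfrac\lambda2\big),$$
while $f(I)=p(1+\lambda)$. So $\Delta(X)$ and $\|X\|_1$ are $O(p)$. This proves the last claim when $\Delta(X)\ge1$. When $\Delta(X)<1$, combine the first claim with Lemma 1. ∎

Let $d_e=-\min_\mu q(\mu B_e)$ be the decrease offered by entry $e$ at $D=0$, and let $d=\max_ed_e$. Each $d_e$ takes $O(1)$ operations to compute from $W$. It vanishes when $e$ is not free, so a free entry attains the maximum.

**Lemma 9.** *If $f(X)\le f(I)$, then $d\ge c\Delta(X)/p^2$.*

*Proof.* If some $W_{ii}>4$, then $d_{ii}\ge(W_{ii}-1-\lambda)^2/(2W_{ii}^2)\ge\frac18$, which suffices by Lemma 8. Otherwise $Q_{ee}\le16$ for all $e$.

Write $X=\sum x_eB_e$ and $X^*-X=\sum u_eB_e$, and put
$$g_e=-(S-W)_eu_e-\lambda\big(|x_e+u_e|-|x_e|\big).$$
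Convexity gives $\Delta(X)\le\sum_eg_e$. It also gives $d\ge-q(su_eB_e)\ge sg_e-8s^2u_e^2$ for $0<s\le1$.

If $d=0$, letting $s\to0$ shows that $\Delta(X)=0$. Otherwise, the choice $s=\min\{1,\sqrt d/|u_e|\}$ gives $g_e\le d+9\sqrt d\,|u_e|$. Summing and using Lemma 8,
$$\Delta(X)\le p^2d+Cp\sqrt{d\,\Delta(X)},$$
which implies the claim. ∎

**Theorem 3.** *Let $f(X_0)\le f(I)$, and let the numbers $k_t\ge1$ be arbitrary.*

*(a) If each iteration begins with a free entry that maximizes $d_e$, then $\Delta_{t+1}\le(1-c/p^2)\Delta_t$.*

*(b) For arbitrary orders, $\Delta_{t+1}\le\big(1-c/(m_tp^2)\big)\Delta_t\le(1-c/p^4)\Delta_t$.*

*Proof.* In case (a) we have $|q(D_t)|\ge d$, and Lemmas 3, 8 and 9 give the result.

For (b), let $e$ be a free entry and $\mu$ a step with $q(\mu B_e)=-d$. By (4), $\|\mu B_e\|_{X_t}\le\sqrt{2d}$. Let $v$ be the total decrease of $q$ in the first sweep, and let $D'$ be the inner iterate just before that sweep reaches $e$. By (4) and Cauchy–Schwarz, $\|D'\|_{X_t}\le\sqrt{2m_tv}$. Since $D'_e=0$,
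$$v\ge q(D')-q(D'+\mu B_e)\ge d-\|D'\|_{X_t}\|\mu B_e\|_{X_t}\ge d-2\sqrt{m_tvd}.$$
Hence $|q(D_t)|\ge v\ge d/(9m_t)$, and the same lemmas finish the proof. ∎

With $k_t=1$, rule (a) reaches gap $\epsilon$ in $O(p^2\log(p/\epsilon))$ sweeps. The proof of Lemma 3 and the bound $\Delta_t=O(p)$ give $\|D_t\|_{X_t}=O(p)$, so each line search makes $O(\log p)$ trials. Constant accuracy thus costs $\tilde O(p^5)$ operations, matching Theorem 1. For constant $k_t$, part (b) matches Theorem 2.

### 5.2 Local Rate of the Adaptive Rule

The bound in Theorem 2 depends on $\sum_sk_s^2$, which leaves room for $k$ sweeps to be worth $k^2$ single sweeps. The adaptive rule achieves this gain.

**Theorem 4.** *Use a fixed order and the adaptive rule, and let $t\ge2$. Suppose that $X^*$ is nondegenerate, $X_1$ is supported on $\mathcal F$, and $\Delta_1\le(\rho/(pt))^C$. Then*
$$\Delta_t\le C\Big(\frac{p^4}{t^3}+\frac1t\Big)\Delta_1 .$$

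*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_{X^*}$ and its operator norm, and put $\eta^2=\Delta_1$. The entries of $L$ have size at most $4$. By Lemma 8,
$$|\mathbf x^TL\mathbf x'|\le4\|\mathbf x\|_1\|\mathbf x'\|_1\le R\|\mathbf x\|\|\mathbf x'\|,\qquad R=4p^2/\lambda^2 .$$
Since $(I-T)^{-1}=Q^{-1}L$, this says that $\|(I-T)^{-1}\|\le R$.

Put $g(k)=\|(I-T^k)E_t\|$. By Lemma 4, for $1\le s<t$,
$$E_t=\prod_{r=s}^{t-1}\big((1-\alpha_r)I+\alpha_rT^{k_r}\big)E_s+t^2O^*(\eta^2).$$
The product is nonexpansive and commutes with $T$. Hence $g(k_s)\le\|D_s\|+t^2O^*(\eta^2)$.

The directions are small, so Lemma 3 gives $\alpha_s\ge\frac18$ and $\Delta_s-\Delta_{s+1}\ge c\|D_s\|^2$. The numbers $k_1,\dots,k_{t-1}$ take every value from $1$ to $\bar k=k_{t-1}\ge t/3$. Therefore
$$\sum_{k=1}^{\bar k}g(k)^2\le C\Delta_1,\qquad\text{and so}\qquad\bar g:=\frac1{\bar k}\sum_{k=1}^{\bar k}g(k)\le\sqrt{C\Delta_1/\bar k}. \tag{10}$$

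Since $T$ is nonexpansive, $g(j+k)\le g(j)+g(k)$. Averaging $g(\bar k)\le g(k)+g(\bar k-k)$ over $k$ gives $g(\bar k)\le2\bar g$. Thus $g(i\bar k+k)\le2i\bar g+g(k)$.

Let $\nu=\lceil4R/\bar k\rceil$ and $N=\nu\bar k$. The last inequality shows that the average of $g(1),\dots,g(N)$ is at most $\nu\bar g$. On the other hand,
$$\Big\|\frac1N\sum_{j=1}^NT^j\Big\|=\frac1N\big\|T(I-T^N)(I-T)^{-1}\big\|\le\frac{2R}N\le\frac12 .$$
It follows that $\|E_t\|\le2\nu\bar g$. By Lemma 4 and (10), $\Delta_t\le C\nu^2\Delta_1/\bar k$, which is the claim. ∎

So $O(p^{4/3})$ iterations and $O(p^{8/3})$ sweeps divide the gap by eight, matching Theorem 2.

The saving over $p^4$ comes from the line search. If $\alpha_s=1$, the identity in (9) gives $|\omega_s|^2\ge1-4k_s/|z|^2$. With unit steps alone, $O(p^{8/3})$ sweeps would therefore leave the slow mode of Theorem 2 almost unchanged, contradicting Theorem 4. Hsieh et al. show that exact Newton steps near the optimum have unit length. With truncated sweeps, the line search must reject unit steps on these instances, however small $\eta$ is.
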